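# Learning Low-Complexity Operators with Infinitely Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yang, Chen, Zhao and Liao say that an operator has low complexity if each output coordinate depends on its own $d_0$ unknown linear functionals of the input. Their error bound grows polynomially with the number of output coordinates. We ask what can be learned when the output is not truncated at all. For globally Lipschitz operators, we construct a ReLU network estimator whose estimation error does not depend on the output dimension. It is minimax optimal, up to logarithms, for Gaussian and uniform product inputs with any covariance spectrum. When the eigenvalues decay like $j^{-1-2s}$, the optimal squared error is $n^{-2/\kappa}$ up to logarithms, where $\kappa$ is the sum of the two largest of $2$, $d_0$ and $1/s$. The regime $\kappa=d_0+1/s$ is a cost of having many outputs, and it persists without noise. Knowledge of the output basis is essential: in an unknown basis, single-index operators are as hard to learn as general Lipschitz operators.

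## 1 Introduction

Surrogate models for parametric PDEs and inverse problems must approximate maps between function spaces from finitely many input-output pairs. Neural networks are widely used for this purpose [4, 14, 17]. A common design encodes the input by $d_{\mathcal X}$ coefficients, encodes the output by $d_{\mathcal Y}$ coefficients, and fits a network between them.

Lipschitz continuity alone does not give algebraic convergence rates [1, 2, 12]. For Gaussian or uniform product inputs with eigenvalues of order $j^{-1-2s}$, Y. Liu [16] proved that the minimax squared error over bounded Lipschitz operators is of order $(\log n)^{-1-2s}$. Algebraic minimax rates are known for linear operators [11] and holomorphic operators [10].

H. Liu, Yang, Chen, Zhao and Liao [15, Assumption 9] proposed a structure that requires no further smoothness. Each output coordinate is a multi-index model,
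$$\langle\Psi(u),e_k\rangle=g_k(V_ku),\qquad V_ku\in\mathbb R^{d_0},$$
where the link $g_k$ and the linear map $V_k$ are unknown and vary with $k$. For a single output in fixed input dimension, such models can be estimated at Stone's rate $n^{-2/(2+d_0)}$ up to logarithms [3, 8, 22]. For operators, the leading term in [15, Theorem 5] is
$$d_{\mathcal Y}^{\frac{4+d_0}{2+d_0}}\;n^{-\frac{2}{2+d_0}}\log^6n .$$
The Banach space version in [5] has a larger power of $d_{\mathcal Y}$.

These bounds say nothing once $d_{\mathcal Y}\ge n^{2/(4+d_0)}$. Some growth in $d_{\mathcal Y}$ seems natural, because each new coordinate brings a new link and a new index space. We show that the class remains learnable at an algebraic rate when $d_{\mathcal Y}=\infty$, with no decay assumption on the outputs. Our contributions are the following.

1. We prove an upper bound whose estimation error is independent of $d_{\mathcal Y}$ (Theorem 1). The noise needs only a second moment. The input measure may be unknown and singular.
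2. We prove a lower bound that matches it up to logarithms for every covariance spectrum (Theorem 2). The rate contains a term that is absent when the number of outputs is fixed.
3. We show that the output basis cannot be replaced by a learned one (Theorem 3). One explicit operator is learned at an algebraic rate by our estimator, but only at a logarithmic rate with a PCA decoder.

The main new steps are a simultaneous approximation of all the links (Lemma 1) and the lower bound in Section 6.2, Step 4. We use several earlier ideas:

- Gaussian smoothness of Lipschitz operators [1];
- selection over a grid of indices [8];
- leave-one-out analysis of ridge regression [7, 19];
- median-of-means selection [13, 18] and its combination with truncation [20];
- product priors that satisfy a constraint on average [6].

Theorem 3 uses the tensor map and reflection argument of [16]. What we add there is that this map is a rotation of a single-index operator.

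Section 2 describes the estimator, and Section 3 gives the upper bound. Section 4 gives the minimax rates, and Section 5 treats learned decoders. The proofs are in Section 6 and the appendices. Section 7 concludes.

## 2 A general framework

### 2.1 Preliminaries

Let $\mathcal X,\mathcal Y$ be real, separable, infinite dimensional Hilbert spaces with given orthonormal bases $\{\phi_j\}$ and $\{e_k\}$. The input encoder is $E_{\mathcal X}(u)=(\langle u,\phi_j\rangle)_{j\le d_{\mathcal X}}$, and the decoder $D_{\mathcal X}$ is its adjoint. We write $\Pi_m$ for the orthogonal projection onto the span of $\phi_1,\dots,\phi_m$.

Fix an integer $d_0\ge1$ and put $d_*=\max\{2,d_0\}$. The hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$ cut $\mathbb R^{d_0}$ into simplices. The nodal function of this triangulation at the origin is the ReLU network
$$\varphi(y)=\mathrm{ReLU}\big(1-\max\{0,y_1,\dots,y_{d_0}\}+\min\{0,y_1,\dots,y_{d_0}\}\big),$$
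which is supported in $[-1,1]^{d_0}$; see [24].

For $T\ge1$, let $t_j=T2^{-j}$ and $\Lambda_j=\{\nu\in\mathbb Z^{d_0}:\|\nu\|_\infty\le2^j\}$. Define the feature vector
$$\Phi_l(y)=\big(\varphi(y/t_j-\nu)\big)_{0\le j\le l,\ \nu\in\Lambda_j}.$$
On $Q=[-T,T]^{d_0}$, the functions of level $j$ sum to one and form the nodal basis of a space of continuous piecewise affine functions. These spaces increase with $j$. The vector $\Phi_l$ has at most $C2^{ld_0}$ entries, and $\|\Phi_l(y)\|^2\le l+1$ for every $y$.

**Notations.** We write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm of scalar or $\mathcal Y$-valued functions, and $f_k=\langle\Psi,e_k\rangle$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d_0$.

### 2.2 Problem setup and a learning framework

**Setting 1.** Let $\gamma$ be a probability measure on $\mathcal X$ with finite second moment, and let $n\ge\max\{3,d_0\}$. We observe
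$$v_i=\Psi(u_i)+\eta_i,\qquad i=1,\dots,2n.$$
The $u_i$ are i.i.d. from $\gamma$. The $\eta_i$ are i.i.d. and independent of the inputs.

Choose $d_{\mathcal X}\ge d_0$ and $d_{\mathcal Y}\in\mathbb N\cup\{\infty\}$. Let $\mathcal W$ be the set of $d_0\times d_{\mathcal X}$ matrices with entries in $n^{-3}\mathbb Z\cap[-n,n]$. Put
$$T=1+\sqrt{(4d_0+10)\log n},\qquad J=\lfloor(\log_2n)/d_*\rfloor,\qquad H=(J+1)|\mathcal W|.$$
Let $K$ be the least odd integer with $K\ge800\log(4Hn^2)$. Then $d_{\mathcal X}\le K\le Cd_{\mathcal X}\log n$. If $K>n$, the estimator is zero. Otherwise, each coordinate $k\le d_{\mathcal Y}$ is estimated separately from the labels $Y_i=\langle v_i,e_k\rangle$.

**Stage 1.** For each $W\in\mathcal W$ and $0\le l\le J$, minimize
$$\sum_{i=1}^n\big(Y_i-\beta^\top\Phi_l(WE_{\mathcal X}u_i)\big)^2+(l+1)\|\beta\|^2$$
over $\beta$. Let $\mathcal H$ be the list of the $H$ fitted functions.

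**Stage 2.** Take $K$ disjoint blocks of size $b=\lfloor n/K\rfloor$ from the remaining data. Let $L_j(h)$ be the average of $(Y_i-h(u_i))^2$ over block $j$. Breaking ties in a fixed order, choose
$$\hat h\in\arg\min_{h\in\mathcal H}\ \max_{h'\in\mathcal H}\ \operatorname*{median}_{j}\big(L_j(h)-L_j(h')\big).$$
Let $M$ be the $\lceil K/4\rceil$-th smallest of the $K$ block maxima of $|\hat h(u_i)|$. Define $\hat f_k$ by clipping $\hat h$ to $[-M,M]$.

The estimator is $\Psi_{\rm NN}=\sum_{k\le d_{\mathcal Y}}\hat f_ke_k$. As in [15], it has one ReLU subnetwork for each output coordinate. Each subnetwork has depth at most $C$ and width at most $Cn$.

## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Low complexity).** The operator $\Psi$ is $1$-Lipschitz on $\mathcal X$, and $\|\Psi(0)\|\le1$. For every $k$ there are a bounded linear map $V_k:\mathcal X\to\mathbb R^{d_0}$ and a function $g_k$ such that $f_k(u)=g_k(V_ku)$ for all $u$. We denote this class by $\mathcal F(d_0)$.

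**Assumption 2 (Noise).** $\mathbb E\eta=0$ and $\mathbb E\|\eta\|^2\le\sigma^2$.

**Assumption 3 (Inputs).** There is a positive semidefinite matrix $\Sigma$ with $\operatorname{tr}\Sigma\le1$ such that, for all $a\in\mathbb R^{d_{\mathcal X}}$ and $t>0$,
$$\mathbb P\big(|a^\top E_{\mathcal X}u|>t\sqrt{a^\top\Sigma a}\big)\le2e^{-t^2/2}.$$

The unit constants are normalizations. If $\Psi$ is $L$-Lipschitz, $\operatorname{tr}\Sigma\le R^2$ and $\|\Psi(0)\|\le LR$, the results apply to $u/R$ and $v/(LR)$. Up to this scaling, Assumption 3 holds in the following cases.

- If $\|u\|\le R_{\mathcal X}$, as in [15], take $\Sigma=R_{\mathcal X}^2I$. Here $R^2=d_{\mathcal X}R_{\mathcal X}^2$.
- For centered Gaussian or uniform product measures, take the covariance of $E_{\mathcal X}u$. Here $R$ does not depend on $d_{\mathcal X}$.
- Suppose the support is bounded and $\|u-\Pi_mu\|\le Am^{-s}$ on it, with $s>1/2$. For $1<p<2s$, summing over dyadic blocks gives $\sum_jj^p\langle u,\phi_j\rangle^2\le A'$. Take $\Sigma=A'\operatorname{diag}(j^{-p})$. Again $R$ does not depend on $d_{\mathcal X}$. This covers every measure on the Hölder balls of [15] over $[-1,1]^D$ with smoothness greater than $D/2$.

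**Remark 1.** Assumption 2 of [15] requires Lipschitz continuity only on the support of $\gamma$, although Lemma 3 there uses it on the whole coefficient space. For bounds independent of $d_{\mathcal Y}$, the distinction matters.

Take $4n$ unit vectors $p_k$ in dimension $O(\log n)$ with pairwise inner products at most $1/2$, and let $\gamma$ be uniform on them. The operators $\sum_k\pm\mathrm{ReLU}(\langle p_k,u\rangle-0.9)\,e_k$ are $1$-Lipschitz on the unit ball, because at most one term is nonzero at each of its points. At least half of the signs are unobserved, so the minimax error is at least $1/200$.

### 3.2 Generalization error for arbitrary output dimension

**Theorem 1.** In Setting 1, suppose Assumptions 1–3 hold. For every $d_{\mathcal Y}\le\infty$,
$$
\begin{aligned}
\mathbb E\|\Psi_{\rm NN}-\Psi\|_\gamma^2\le{}&C\left[\Big(\frac{\sigma^2}{n}\Big)^{\frac2{2+d_0}}+\frac{\sigma^2d_{\mathcal X}}n+\Big(\frac{d_{\mathcal X}}n\Big)^{\frac2{d_*}}\right]\log^4n\\
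&+C\,\mathbb E\|\Pi_{d_{\mathcal X}}u-u\|^2+\sum_{k>d_{\mathcal Y}}\|f_k\|_\gamma^2 ,
\end{aligned}\tag{1}
$$
where $C$ depends only on $d_0$. The same bound holds with $(d_{\mathcal X}/n)^{2/d_*}$ replaced by $n^{-2/d_*}+d_{\mathcal X}d_{\mathcal Y}/n$.

Theorem 1 is proved in Section 6.1. The first line of (1) is the estimation error, and the second line contains the projection errors. Increasing $d_{\mathcal Y}$ can only decrease the right side of (1). When $d_{\mathcal Y}=\infty$, the proof also shows that the series defining $\Psi_{\rm NN}$ converges in $L^2(\gamma;\mathcal Y)$ almost surely. The estimator does not use $\gamma$, $\Sigma$ or $\sigma$.

## 4 Minimax rates with basis encoders and decoders

For $s>0$, define
$$\kappa=\max\{\,2+d_0,\ \ 2+1/s,\ \ d_0+1/s\,\}.$$
Substituting $d_{\mathcal Y}=\infty$ and $d_{\mathcal X}=\max\{d_0,\lceil n^{1/(1+sd_*)}\rceil\}$ into (1) gives the following.

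**Corollary 1.** Suppose Assumptions 1–3 hold for every $d_{\mathcal X}$, and $\mathbb E\|\Pi_mu-u\|^2\le Am^{-2s}$ for all $m$. Then
$$\mathbb E\|\Psi_{\rm NN}-\Psi\|_\gamma^2\le C(d_0,\sigma,A)\,n^{-2/\kappa}\log^4n .$$

To study optimality we consider product measures.

**Assumption 4 (Product inputs).** The input is $u=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$, $\sum_j\lambda_j\le1$ and $\lambda_{d_0}>0$. The $\xi_j$ are independent, and each is standard normal or uniform on $[-\sqrt3,\sqrt3]$.

Let $\mathcal R_n=\inf_{\hat\Psi}\sup\mathbb E\|\hat\Psi-\Psi\|_\gamma^2$. The supremum is over $\Psi\in\mathcal F(d_0)$ and noise laws satisfying Assumption 2. The infimum is over all estimators, which may use $\gamma$. Put
$$\rho_n=\min_{m\ge d_0}\Big\{\Big(\frac mn\Big)^{2/d_*}+\sum_{j>m}\lambda_j\Big\}.$$

**Theorem 2.** In Setting 1, suppose Assumption 4 holds. There are constants $c_1,C_1>0$, depending only on $d_0,\sigma,\lambda_{d_0}$, such that the following hold.

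(i) If $\sigma>0$, then
$$c_1\big(n^{-\frac2{2+d_0}}+\rho_n\big)\le\mathcal R_n\le C_1\big(n^{-\frac2{2+d_0}}+\rho_n\big)\log^4n .$$

(ii) If $\sigma=0$ and $d_0\ge2$, then $c_1\rho_n\le\mathcal R_n\le C_1\rho_n\log^4n$.

The lower bounds remain valid if the noise must satisfy $\|\eta\|\le\sigma$ almost surely, as in [15].

Theorem 2 is proved in Section 6.2. If $\lambda_j\asymp j^{-1-2s}$, then $\rho_n\asymp n^{-2/(d_*+1/s)}$, so the exponent in Corollary 1 is optimal.

The exponent has a simple reading. At accuracy $\varepsilon$, averaging the noise takes $\varepsilon^{-2}$ samples, a link has $\varepsilon^{-d_0}$ cells, and the input has $\varepsilon^{-1/s}$ relevant coordinates. The sample complexity is the largest product of two of these numbers. The product $\varepsilon^{-d_0}\varepsilon^{-1/s}$ arises when each output coordinate is active on a single cell, and its index must be learned from the few samples that activate it.

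For example, take $d_0=4$ and $\lambda_j\asymp j^{-3/2}$. The last statement of Theorem 1 gives the rate $n^{-1/3}$ for any fixed number of outputs. With infinitely many outputs, the optimal rate is $n^{-1/4}$. Both statements are up to logarithms.

**Remark 2 (Pointwise outputs).** Let $\mathcal Y=L^2(\Omega)$ for an open set $\Omega\subset\mathbb R^D$. Replace the index condition by
$$\Psi(u)(t)=g\big(t,V(t)u\big),$$
with $g$ and $V$ Borel. This is one neural operator layer with $d_0$ channels and an unknown nonlinearity, with no regularity in $t$.

Run the estimator at each $t$. Then (1), without its last term, and Theorem 2 hold with the same proofs. In the upper bound, sums over $k$ become integrals over $t$, and the matrices $U_k$ below are chosen measurably by Gram–Schmidt. Almost every link is locally square integrable by (4). In the lower bound, take the $e_k$ to be normalized indicators of disjoint sets.

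## 5 Generalization error for PCA and other learned decoders

Assumption 1 does not involve the input basis, but it does involve the output basis. If that basis is unknown, the target has the form $O\Psi$, where $\Psi\in\mathcal F(d_0)$ and $O$ is an orthogonal transformation of $\mathcal Y$.

**Theorem 3.** Under Assumption 4, there is $\Psi_\star\in\mathcal F(1)$ with $\sup_u\|\Psi_\star(u)\|\le1$ such that the following hold for every $n$. Put $a_n=\frac12\lambda_{\lceil10\log(4n)\rceil}$.

(i) With noiseless data, $\inf_{\hat\Psi}\sup_O\mathbb E\|\hat\Psi-O\Psi_\star\|_\gamma^2\ge a_n$.

(ii) Every map $\hat\Psi$ with values in a subspace of dimension at most $2n$ satisfies $\|\hat\Psi-\Psi_\star\|_\gamma^2\ge a_n$.

Theorem 3 is proved in Section 6.3. For $\lambda_j\asymp j^{-1-2s}$, we have $a_n\asymp(\log n)^{-1-2s}$. By [16, Theorem 1], this is the minimax order for all bounded Lipschitz operators. Low complexity in an unknown basis therefore gives no gain in rate.

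Part (ii) covers every decoder spanned by the observed outputs, including empirical PCA. By part (i), any method equivariant under output rotations has noiseless error at least $a_n$ on $\Psi_\star$ itself. This parallels Ng's result for input rotations [21].

Finally, $O\Psi_\star$ is a composition of two single-index operators. Thus Theorem 1 has no analogue independent of the layer widths for the compositional classes of [5].

## 6 Proof of main results

Throughout the proofs, $d=d_0$.

### 6.1 Proof of Theorem 1

Put $\delta^2=\mathbb E\|\Pi_{d_{\mathcal X}}u-u\|^2$ and $x=E_{\mathcal X}u$. The squared Lipschitz constants of the links need not be summable. The next lemma replaces them by averaged quantities that are.

**Lemma 1.** Suppose Assumptions 1 and 3 hold and $d\le d_{\mathcal X}\le n$. There are $W_k\in\mathcal W$ and vectors $\beta_{k,l}$, $0\le l\le J$, such that $q_{k,l}(u)=\beta_{k,l}^\top\Phi_l(W_kx)$ satisfies
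$$\sum_k\|f_k-q_{k,l}\|_\gamma^2\le2\delta^2+CT^24^{-l},\tag{2}$$
$$\sum_k\|\beta_{k,l}\|^2\le CT^2(l+1)2^{l(d_*-2)}.\tag{3}$$
There are also functions $\bar q_k$ with $\|\bar q_k\|_\infty\le CT$ and $\sum_k\|f_k-\bar q_k\|_\gamma^2\le2\delta^2+Cn^{-2}$.

*Proof.* **Step 1: one perturbation for all coordinates.** Let $S=(\Sigma+I/d_{\mathcal X})^{1/2}$ and $z=S^{-1}x$. Then $\operatorname{tr}S^2\le2$ and $\|S^{-1}\|\le\sqrt{d_{\mathcal X}}$. Also $\mathbb P(|a^\top z|>t)\le2e^{-t^2/2}$ for every unit vector $a$.

Choose $U_k\in\mathbb R^{d\times d_{\mathcal X}}$ with orthonormal rows whose span contains the rows of $V_kD_{\mathcal X}S$. Define $G_k(y)=f_k(D_{\mathcal X}SU_k^\top y)$, so that $f_k(D_{\mathcal X}Sz)=G_k(U_kz)$. For $\zeta\sim N(0,I_d)$, put
$$\Delta_k(y,t)^2=\mathbb E|G_k(y+t\zeta)-G_k(y)|^2 .$$
If $Z\sim N(0,I_{d_{\mathcal X}})$, each $U_kZ$ has the law of $\zeta$. Hence, for every $z\in\mathbb R^{d_{\mathcal X}}$ and $t>0$,
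$$\sum_k\Delta_k(U_kz,t)^2=\mathbb E\big\|\Psi(D_{\mathcal X}S(z+tZ))-\Psi(D_{\mathcal X}Sz)\big\|^2\le2t^2.\tag{4}$$

**Step 2: multiscale coefficients.** This step is valid for every $T\ge1$ and $l\ge0$. Let $m_k(j,\nu)$ be the mean of $G_k$ over the cube $t_j(\nu+[-1,1]^d)$, and let
$$P_{k,j}(y)=\sum_{\nu\in\Lambda_j}m_k(j,\nu)\,\varphi(y/t_j-\nu).$$
If $\|y-t_j\nu\|_\infty\le2t_j$, the uniform density on that cube is at most $C$ times the density of $N(y,t_j^2I)$. Therefore $|m_k(j,\nu)-G_k(y)|\le C\Delta_k(y,t_j)$. Since the nodal functions sum to one on $Q$,
$$|P_{k,j}(y')-G_k(y)|\le C\Delta_k(y,t_j)\quad\text{if }y'\in Q\text{ and }\|y-y'\|_\infty\le t_j.\tag{5}$$

Set $\beta_k(0,\nu)=m_k(0,\nu)$, and $\beta_k(j,\nu)=(P_{k,j}-P_{k,j-1})(t_j\nu)$ for $j\ge1$. Let $\beta_{k,l}$ collect the coefficients of levels $j\le l$. The piecewise affine spaces are nested, so $\beta_{k,l}^\top\Phi_l=P_{k,l}$ on $Q$.

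For $j\ge1$ and $\|y-t_j\nu\|_\infty<t_j/2$, inequality (5) gives
$$\beta_k(j,\nu)^2\le C\big(\Delta_k(y,t_j)^2+\Delta_k(y,t_{j-1})^2\big).$$
Integrate over these disjoint cubes, which lie in $2Q$. On $2Q$, Lebesgue measure is at most $CT^d$ times the law of $U_k(TZ)$. By (4),
$$\sum_k\sum_{\nu\in\Lambda_j}\beta_k(j,\nu)^2\le C2^{jd}\,\mathbb E\sum_k\big(\Delta_k(U_kTZ,t_j)^2+\Delta_k(U_kTZ,t_{j-1})^2\big)\le C2^{jd}t_j^2 .$$
The final bound also holds for $j=0$, by (4), by (5) at $y=0$, and because $\sum_kG_k(0)^2\le1$. Summing over $j\le l$ proves (3).

**Step 3: rounding and tails.** Let $W_k\in\mathcal W$ be the entrywise rounding of $U_kS^{-1}$. Define the events
$$B=\{\|z\|\le n\},\qquad A_k=B\cap\{\|U_kz\|_\infty\le T-1\}.$$
Union bounds give $\mathbb P(B^c)\le2ne^{-n/2}$ and $\mathbb P(A_k^c)\le Cn^{-2d-5}$.

On $B$ we have $\|x\|_1\le\sqrt2\,n^{3/2}$, so $\|W_kx-U_kz\|_\infty\le1/n\le t_l$. In particular $W_kx\in Q$ on $A_k$. By (4) and (5), for every $u$,
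$$\sum_k\mathbf 1_{A_k}\,|q_{k,l}(u)-G_k(U_kz)|^2\le Ct_l^2.\tag{6}$$
Since $\|q_{k,l}\|_\infty^2\le(l+1)\|\beta_{k,l}\|^2$, inequality (3) gives $\sum_k\mathbb E[q_{k,l}^2\mathbf 1_{A_k^c}]\le Cn^{-2}$. We claim that also
$$\sum_k\mathbb E\big[G_k(U_kz)^2\mathbf 1_{A_k^c}\big]\le Cn^{-2}.\tag{7}$$

On $B^c$, use $\sum_kG_k(U_kz)^2\le(1+\sqrt2\|z\|)^2$, the bound $\mathbb E\|z\|^4\le Cn^2$, and Cauchy–Schwarz.

For $B\setminus A_k$, repeat Step 2 with $T$ replaced by $n$ and with level $l'=\lceil2\log_2n\rceil$. This gives coefficient vectors $\beta_k'$ and a mesh size $t'\le1/n$. On $B$, inequality (5) yields
$$G_k(U_kz)^2\le C\Delta_k(U_kz,t')^2+2(l'+1)\|\beta_k'\|^2 .$$
By (4), the first terms sum to at most $Cn^{-2}$. By (3), the second terms sum to at most $Cn^{2d}\log^2n$, and each is multiplied by a probability at most $Cn^{-2d-5}$. This proves (7).

Finally, $\sum_k\mathbb E|f_k(u)-G_k(U_kz)|^2\le\delta^2$ because $\Psi$ is $1$-Lipschitz. Together with (6) and the two tail bounds, this proves (2). For the last assertion take $\bar q_k=G_k(U_kz)\mathbf 1_{A_k}$. It is bounded by $CT$ because $G_k$ is $\sqrt2$-Lipschitz and $|G_k(0)|\le1$. ∎

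The next two lemmas concern scalar regression $Y=f(u)+\eta$. Here $f\in L^2(\gamma)$, and $\eta$ is centered, independent of $u$, and has variance $\sigma_0^2$. Their bounds are homogeneous in the scale of the problem, so they can be summed over infinitely many coordinates. They are proved in Appendices A and B.

**Lemma 2.** Let $\Phi:\mathcal X\to\mathbb R^N$ satisfy $\|\Phi\|^2\le\lambda$. Let $h=\hat\beta^\top\Phi$, where $\hat\beta$ minimizes $\sum_{i\le n}(Y_i-\beta^\top\Phi(u_i))^2+\lambda\|\beta\|^2$. Then $\|h\|_\infty^2\le\sum_{i\le n}Y_i^2$, and for every $\beta$,
$$\mathbb E\|h-f\|_\gamma^2\le4\|f-\beta^\top\Phi\|_\gamma^2+\frac{4(\lambda\|\beta\|^2+\sigma_0^2N)}n .$$

**Lemma 3.** Fix a list $\mathcal H$ of $H$ bounded functions and a bounded function $q$. With probability at least $1-n^{-2}$, the output $\hat f$ of Stage 2 satisfies $\|\hat f-f\|_\gamma^2\le C\mathcal E$, where $C$ is absolute and
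$$\mathcal E=\min_{h\in\mathcal H}\|h-f\|_\gamma^2+\|q-f\|_\gamma^2+\frac{\sigma_0^2+\|q\|_\infty^2}b .$$

*Proof of Theorem 1.* Assumption 3 gives $\mathbb E\|x\|^2\le4$, so $\|\Psi\|_\gamma^2\le10+2\delta^2$. If $K>n$, then $d_{\mathcal X}\log n\ge cn$, and both claims follow.

Assume $K\le n$. Then $d_{\mathcal X}\le n$ and $1/b\le Cd_{\mathcal X}\log n/n$. The variances $\sigma_k^2$ of the noise coordinates satisfy $\sum_k\sigma_k^2\le\sigma^2$. Write $\mathcal H_k$ for the list fitted to coordinate $k$. The sums below run over $k\le d_{\mathcal Y}$.

**Error of Stage 1.** Take $l=\lfloor\log_2\Theta\rfloor$, where
$$\Theta=\min\big\{n^{1/d_*},\ \max\{1,(n/\sigma^2)^{1/(2+d)}\}\big\}.$$
Apply Lemma 2 to the candidate $(W_k,l)$ with $\beta=\beta_{k,l}$. By (2) and (3),
$$\sum_k\mathbb E\min_{h\in\mathcal H_k}\|h-f_k\|_\gamma^2\le C\Big(\delta^2+T^24^{-l}+\frac{T^2(l+1)^22^{l(d_*-2)}+\sigma^22^{ld}}n\Big).$$
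The right side is at most
$$C\delta^2+C\Big[(\sigma^2/n)^{\frac2{2+d}}+\sigma^2/n+n^{-2/d_*}\Big]\log^3n.\tag{8}$$

**Error of Stage 2.** Condition on the first half of the data. Apply Lemma 3 with $q=q_{k,l''}$, where $l''=\lfloor(\log_2b)/d_*\rfloor$. By (2) and (3), the remaining terms of $\mathcal E$ sum over $k$ to at most
$$2\delta^2+\sigma^2/b+Cb^{-2/d_*}\log^3n.\tag{9}$$
The choice $q=\bar q_k$ gives instead $2\delta^2+Cn^{-2}+(\sigma^2+Cd_{\mathcal Y}T^2)/b$.

**Combining the bounds.** The exceptional event of Lemma 3 for coordinate $k$ has conditional probability at most $n^{-2}$. On it, Lemma 2 gives
$$\|\hat f_k-f_k\|_\gamma^2\le2\sum_{i\le n}\langle v_i,e_k\rangle^2+2\|f_k\|_\gamma^2 .$$
These events contribute at most $C(1+\sigma^2+\delta^2)/n$ in total. Adding (8), (9) and the omitted coordinates proves (1). The alternative to (9) proves the last statement. ∎

### 6.2 Proof of Theorem 2

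The upper bounds follow from Theorem 1 with $d_{\mathcal Y}=\infty$ and $d_{\mathcal X}$ equal to the minimizer $m$ in $\rho_n$. Indeed $\rho_n\le2$, so $m/n\le C(m/n)^{2/d_*}$.

For the lower bounds we give each output coordinate an independent random scalar function. The Lipschitz condition then needs to hold only in mean square. The following lemmas are proved in Appendices C and D.

**Lemma 4.** Let $\theta$ be a random vector in a Euclidean space. Let $F_\theta(u)$ be a real function of a fixed finite set of coordinates of $u$, semialgebraic in $(\theta,u)$ and $C^1$ in $u$. Suppose each $F_\theta$ depends on at most $d$ linear functionals of $u$. Assume $\mathbb E(|F_\theta(0)|+\operatorname{Lip}F_\theta)^4<\infty$ and
$$\mathbb EF_\theta(0)^2\le\tfrac12,\qquad\mathbb E\big(\partial_wF_\theta(u)\big)^2\le\tfrac12\|w\|^2\quad\text{for all }u,w.\tag{10}$$
Then $\mathcal R_n$ is at least the Bayes risk $\inf_{\hat F}\mathbb E\|\hat F-F_\theta\|_\gamma^2$ based on $2n$ observations of $F_\theta$, with any centered noise bounded by $\sigma$.

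**Lemma 5.** Let $F_\theta=\sum_j\theta_j\psi_j$, with finitely many functions $\psi_j$ orthogonal in $L^2(\gamma)$ and independent uniform signs $\theta_j$. Suppose either that $\|\psi_j\|_\gamma^2\le\sigma^2/(80n)$ for all $j$, or that $\gamma(\psi_j\ne0)\le1/(4n)$ for all $j$. Then, for some centered noise bounded by $\sigma$, the Bayes risk is at least $\frac14\sum_j\|\psi_j\|_\gamma^2$.

Whenever $\lambda_j>0$, regard $\xi_j=\langle u,\phi_j\rangle/\sqrt{\lambda_j}$ as a linear functional on $\mathcal X$. Put $y=(\xi_1,\dots,\xi_d)$. Its density is at most $2^{-d}$ everywhere and at least $5^{-d}$ on $[-1,1]^d$. Let $\chi(y)=(1-\|y\|^2)_+^2$, so that $\|\nabla\chi\|\le2$. Below, $a>0$ is a small constant depending only on $d,\sigma,\lambda_d$.

**Step 1: the links.** For $h\le1$, choose at least $(2h)^{-d}$ disjoint open balls of radius $h$ in $[-1,1]^d$, with centers $p_j$. Let $\psi_j=ah\,\chi((y-p_j)/h)$. Then
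$$\|\psi_j\|_\gamma^2\asymp a^2h^{2+d},\qquad\gamma(\psi_j\ne0)\le h^d,$$
and (10) holds for small $a$. Apply Lemmas 4 and 5 with $h=n^{-1/(2+d)}$ and with $h=(4n)^{-1/d}$. This gives
$$\mathcal R_n\ge c_1n^{-2/(2+d)}\ \text{ if }\sigma>0,\qquad\mathcal R_n\ge c_1n^{-2/d}\ \text{ if }\sigma\ge0.\tag{11}$$

**Step 2: weights for the remaining coordinates.** It remains to prove $\mathcal R_n\ge c_1\rho_n$. Set $\varepsilon^2=\rho_n/4\le1/2$ and $N=n\varepsilon^{d_*}$. If $N<d$, then $\rho_n\le Cn^{-2/d_*}$, and (11) suffices in both cases of the theorem.

Assume $N\ge d$. We claim that there are a finite set $I\subset\{j>d\}$ and numbers $\tau_j>0$ with
$$\sum_{j\in I}\tau_j^2=1,\qquad\tau_j^2\le\min\{\lambda_j/\varepsilon^2,\ 1/N\}.\tag{12}$$
Let $m$ be the number of indices with $\lambda_j\ge\varepsilon^2/N$. If $m\ge2N$, the minima in (12) sum over $d<j\le m$ to $(m-d)/N\ge1$. Otherwise $m'=\max\{m,d\}\le2N$, and
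$$\sum_{j>m'}\lambda_j\ge\rho_n-(2N/n)^{2/d_*}\ge2\varepsilon^2 .$$
In that case the minima sum over $j>m'$ to at least $2$. The claim follows.

**Step 3: the case $d=1$.** Here $\sigma>0$. Take $\psi_j=a\varepsilon\tau_j\xi_j$ for $j\in I$. Then $F_\theta$ is linear. By (12), $\mathbb E(\partial_wF_\theta)^2\le a^2\|w\|^2$ and $\|\psi_j\|_\gamma^2\le a^2/n$. Lemmas 4 and 5 give $\mathcal R_n\ge a^2\varepsilon^2/4$.

**Step 4: the case $d\ge2$.** We use no noise. Let $h=\alpha\varepsilon$, where $\alpha\le1/26$ depends only on $d$ and is chosen below. Then $nh^d=\alpha^dN$.

Let $y_0$ be uniform on $[-\frac12,\frac12]^d$, and let $\omega\sim N(0,\operatorname{diag}(\tau_j^2))$ be independent of it. Put $z=(\xi_j)_{j\in I}$ and $\mathbf e=(1,0,\dots,0)\in\mathbb R^d$. Define
$$F_{y_0,\omega}(u)=a\,h^{1-d/2}\,\chi\Big(\frac{y-y_0}h+\langle\omega,z\rangle\,\mathbf e\Big).$$
This function depends on $d$ linear functionals of $u$.

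For fixed $u$ and $\omega$, the argument of $\chi$ lies in the unit ball with probability at most $(2h)^d$ over $y_0$. Thus $\mathbb EF(0)^2\le2^da^2$. By (12),
$$\mathbb E(\partial_wF(u))^2\le8a^2h^{2-d}(2h)^d\Big(\sum_{j\le d}\frac{w_j^2}{h^2\lambda_j}+\sum_{j\in I}\frac{\tau_j^2w_j^2}{\lambda_j}\Big)\le\frac{2^{d+3}a^2}{\lambda_d}\|w\|^2 .$$
The Lipschitz constant of $F$ grows at most linearly in $\|\omega\|$. Hence Lemma 4 applies with $a^2=2^{-d-4}\lambda_d$.

We bound the Bayes risk from below after revealing $y_0$, and write $F_\omega$. Let $r=(8e^3)^{-2}$.

*Separation.* Suppose $\|\omega\|,\|\omega'\|\le3$ and $\|\omega-\omega'\|\ge r$. Since $\mathbb E\xi_j^4\le3$, the Paley–Zygmund inequality gives
$$\mathbb P\big(|\langle\omega-\omega',z\rangle|\ge r/2\big)\ge3/16 .$$
By Chebyshev's inequality, each of $|\langle\omega,z\rangle|$ and $|\langle\omega',z\rangle|$ exceeds $12$ with probability at most $1/16$. So, with probability at least $1/16$, the two shifts differ by at least $r/2$ and both bumps are supported in $y\in[-1,1]^d$. Integrating over $y$, which is independent of $z$, gives
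$$\|F_\omega-F_{\omega'}\|_\gamma^2\ge\frac{a^2h^2}{16\cdot5^d}\inf_{|t|\ge r/2}\|\chi(\cdot+t\mathbf e)-\chi\|_{L^2}^2=:4\delta_0^2 .$$
Thus $\delta_0^2=ca^2h^2$. For every function $\hat F$, the set
$$\{\omega:\ \|\omega\|\le3,\ \|\hat F-F_\omega\|_\gamma<\delta_0\}\tag{13}$$
has diameter at most $r$.

*Small balls.* Condition on at most $N/2$ fixed linear functionals of $\omega$. The conditional law is Gaussian with covariance $D(\mathrm{Id}-P)D$, where $D=\operatorname{diag}(\tau_j)$ and $P$ is an orthogonal projection of rank at most $N/2$. By (12), its eigenvalues satisfy $\mu_i\le1/N$ and $\sum_i\mu_i\ge1/2$.

By concavity, $\log(1+2t\mu_i)\ge N\mu_i\log(1+2t/N)$ for $t>0$. Under the conditional law, for every point $p$,
$$\mathbb Ee^{-t\|\omega-p\|^2}\le\prod_i(1+2t\mu_i)^{-1/2}\le(1+2t/N)^{-N/4}.$$
Take $t=N/r^2$. By Markov's inequality, every set of diameter at most $r$ has conditional probability at most
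$$(e\sqrt r)^N=(8e^2)^{-N}.\tag{14}$$

*The active samples.* Zero labels also carry information about $\omega$, so we count the possible sets of nonzero labels. Let $y_i,z_i$ be the values of $y,z$ at $u_i$. Put
$$A=\{i\le2n:F_\omega(u_i)\ne0\},\qquad\ell_i=2+\|y_i-y_0\|/h .$$
Given $y_0,\omega,z_i$, the event $i\in A$ has probability at most $h^d$, and on it $\ell_i\le3+|\langle\omega,z_i\rangle|$. Using this and the density bound for $y_i$,
$$\mathbb E\sum_{i\in A}\ell_i\le8nh^d,\qquad\mathbb E\sum_{i\le2n}e^{-\ell_i}\le Cnh^d .$$
Since $nh^d=\alpha^dN$, we can fix $\alpha$ so that both sums are at most $N$ with probability at least $7/8$.

Now fix $y_0$ and inputs with $\sum_ie^{-\ell_i}\le N$. This does not change the law of $\omega$. Let $\mathcal A$ be the family of sets $A'$ with $\sum_{i\in A'}\ell_i\le N$. Each has at most $N/2$ elements, and
$$|\mathcal A|\le e^N\prod_i(1+e^{-\ell_i})\le e^{2N}.$$

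Let $\hat F$ be any estimator. For $A'\in\mathcal A$, let $\hat F_{A'}$ be its output on the labels $F_\omega(u_i)\mathbf 1_{\{i\in A'\}}$. This output depends on $\omega$ only through $\langle\omega,z_i\rangle$, $i\in A'$, and it equals $\hat F$ when $A=A'$. By (13), (14) and a union bound over $\mathcal A$,
$$\mathbb P\big(A\in\mathcal A,\ \|\omega\|\le3,\ \|\hat F-F_\omega\|_\gamma<\delta_0\big)\le8^{-N}\le\tfrac18 .$$
Also $\mathbb P(\|\omega\|>3)\le1/9$. Removing the conditioning,
$$\mathbb P\big(\|\hat F-F_\omega\|_\gamma<\delta_0\big)\le\tfrac18+\tfrac18+\tfrac19<\tfrac12 .$$
The Bayes risk is therefore at least $\delta_0^2/2\ge c_1\rho_n$. ∎

### 6.3 Proof of Theorem 3

For each $m\in\{1,2,4,\dots\}$ with $\lambda_{2m}>0$, put $\xi^{(m)}=(\xi_m,\dots,\xi_{2m-1})$ and
$$\Theta_m(u)=2^{-m/2}\Big(\cos\langle\theta,\xi^{(m)}\rangle+\sin\langle\theta,\xi^{(m)}\rangle\Big)_{\theta\in\{-1,1\}^m}.$$
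Every coordinate is a single-index function. We use the identity
$$(\cos p+\sin p)(\cos q+\sin q)=\cos(p-q)+\sin(p+q).$$
Averaging over uniform signs $\theta$ gives
$$\langle\Theta_m(u),\Theta_m(u')\rangle=\mathbb E_\theta\cos\langle\theta,\xi^{(m)}-\xi'^{(m)}\rangle=\prod_{j=m}^{2m-1}\cos(\xi_j-\xi_j').\tag{15}$$
Hence $\|\Theta_m\|=1$. Since $2-2\cos t\le t^2$, we also have $\|\Theta_m(u)-\Theta_m(u')\|\le\|\xi^{(m)}-\xi'^{(m)}\|$.

Define $\Psi_\star=\bigoplus_m\sqrt{\lambda_{2m}}\,\Theta_m$, placing the summands in disjoint groups of output coordinates. The input blocks are also disjoint, so $\Psi_\star\in\mathcal F(1)$ and $\|\Psi_\star(u)\|\le1$.

By (15), $\Theta_m$ is an orthogonal transform of the tensor $\bigotimes_j(\cos\xi_j,\sin\xi_j)$. For both input laws, $\mathbb E\sin2\xi_j=0$ and $|\mathbb E\cos2\xi_j|\le1/3$. The matrix $\mathbb E\,\Theta_m\Theta_m^\top$ therefore has norm at most $(2/3)^m$.

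Let $m$ be the least power of two with $(3/2)^m\ge4n$. Then $2m\le10\log(4n)$. We may assume $a_n>0$, so that this block is present. For every orthogonal projection $P$ of rank at most $2n$,
$$\lambda_{2m}\|(\mathrm{Id}-P)\Theta_m\|_\gamma^2\ge\lambda_{2m}\big(1-2n(2/3)^m\big)\ge a_n.\tag{16}$$
Restricting $\hat\Psi$ to the output coordinates of this block proves (ii).

For (i) we follow [16, Section 5]. Let $O$ be Haar distributed on this block and equal to the identity elsewhere. Given the inputs, let $P$ project onto the span of the vectors $\Theta_m(u_i)$. Replacing $O$ by $O(2P-\mathrm{Id})$ on the block preserves its law and all the labels. The two targets differ by $2\sqrt{\lambda_{2m}}\,O(\mathrm{Id}-P)\Theta_m$. By the parallelogram law, the average squared error of any estimator on the two targets is at least the left side of (16). ∎

## 7 Conclusion

Globally Lipschitz low-complexity operators can be learned at an algebraic rate without truncating the output. For Gaussian and uniform product inputs, we determined the minimax rate for every spectrum within a factor $\log^4n$. Under algebraic decay, infinitely many outputs change the exponent only when $d_0>2$ and $s<1/2$. An unknown output basis removes the algebraic rate entirely.

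Our estimator searches an exponentially large set of indices. We have not shown that a polynomial-time method, or the least squares estimator of [15], attains these rates. The exact logarithmic factors also remain open.

## Appendix

### A Proof of Lemma 2

Comparing the objective with its value at zero gives $\|h\|_\infty^2\le\lambda\|\hat\beta\|^2\le\sum_{i\le n}Y_i^2$.

Add an independent observation. Let $X$ be the matrix with rows $\Phi(u_i)^\top$, $i\le n+1$. Put $\mathbf f=(f(u_i))_i$ and $P=X(X^\top X+\lambda I)^{-1}X^\top$. Then $0\preceq P\preceq I$, $\operatorname{tr}P^2\le N$, and
$$P_{ii}\le\frac{\|\Phi(u_i)\|^2}{\|\Phi(u_i)\|^2+\lambda}\le\frac12 .$$

Let $\hat Y_i$ be the prediction at $u_i$ of the fit that omits observation $i$. That fit also minimizes the full objective when $Y_i$ is replaced by $\hat Y_i$. Thus $(1-P_{ii})\hat Y_i=\sum_{j\ne i}P_{ij}Y_j$, or equivalently
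$$(1-P_{ii})\big(f(u_i)-\hat Y_i\big)=\big((I-P)\mathbf f\big)_i-\sum_{j\ne i}P_{ij}\eta_j .$$
By exchangeability,
$$(n+1)\,\mathbb E\|h-f\|_\gamma^2=\sum_i\mathbb E\big(f(u_i)-\hat Y_i\big)^2\le4\,\mathbb E\|(I-P)\mathbf f\|^2+4\sigma_0^2N .$$
The claim follows from
$$\|(I-P)\mathbf f\|^2\le\mathbf f^\top(I-P)\mathbf f=\min_\beta\big\{\|\mathbf f-X\beta\|^2+\lambda\|\beta\|^2\big\}.\qquad∎$$

### B Proof of Lemma 3

Let $h^*$ be a best approximation of $f$ in $\mathcal H$. Write $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ for the empirical inner product and norm on block $j$, normalized by $b$. Put
$$\tau=38\sqrt{b\mathcal E},\qquad\psi_h=\min\{|h-q|,\tau\},\qquad M_h=\inf\{t\ge0:\gamma(|h|>t)\le4/b\}.$$
Then $\gamma(|h|>M_h)\le4/b$. If $M_h>0$, then also $\gamma(|h|\ge M_h)\ge4/b$.

For fixed $h$ and $j$, each of the following conditions fails with probability at most $1/40$.

- (a) $|\langle\eta,h-f\rangle_j|\le\sqrt{40/b}\;\sigma_0\|h-f\|_j$. This is Chebyshev's inequality given the inputs.
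- (b) The maximum of $|h|$ on block $j$ is at least $M_h$. The failure probability is at most $e^{-4}$.
- (c) $\|\psi_h\|_\gamma^2\le2\|\psi_h\|_j^2+40\tau^2/b$. This follows from Chebyshev's inequality, since $\operatorname{Var}\|\psi_h\|_j^2\le\tau^2\|\psi_h\|_\gamma^2/b$.
- (d) $\|h^*-f\|_j^2+\|q-f\|_j^2\le40\mathcal E$. This is Markov's inequality.

There are at most $4H$ conditions as $h$ varies. By Hoeffding's inequality, with probability at least $1-4He^{-K/800}\ge1-n^{-2}$, each fails on at most $K/20$ blocks. We work on this event.

Condition (a) implies
$$\tfrac12\|h-f\|_j^2-80\mathcal E\le L_j(h)-L_j(f)\le\tfrac32\|h-f\|_j^2+80\mathcal E .$$
With (d), this gives $L_j(h^*)-L_j(f)\le140\mathcal E$. Hence, for every $h$, the median of $L_j(h^*)-L_j(h)$ is at most $220\mathcal E$. By the definition of $\hat h$, we have $L_j(\hat h)-L_j(h^*)\le220\mathcal E$ on at least half of the blocks.

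At least $3K/10$ of those blocks also satisfy (d), condition (a) for $h^*$ and $\hat h$, and condition (c) for $\hat h$. On them,
$$\|\hat h-f\|_j^2\le880\,\mathcal E,\qquad\|\hat h-q\|_j\le36\sqrt{\mathcal E}.$$
The maximum of $|\hat h|$ on each such block is at most $36\sqrt{b\mathcal E}+\|q\|_\infty\le37\sqrt{b\mathcal E}$. Together with (b), this gives $M_{\hat h}\le M\le37\sqrt{b\mathcal E}$.

Consequently $|\hat f-q|\le\tau$ everywhere, and $|\hat f-q|=\psi_{\hat h}$ wherever $|\hat h|\le M$. Using (c) on one of these blocks,
$$\|\hat f-q\|_\gamma^2\le\|\psi_{\hat h}\|_\gamma^2+4\tau^2/b\le2\cdot36^2\,\mathcal E+44\tau^2/b\le C\mathcal E .$$
Since $\|q-f\|_\gamma^2\le\mathcal E$, the lemma follows. ∎

### C Proof of Lemma 4

Take independent copies $\theta_1,\dots,\theta_m$ of $\theta$ and $\eta^{(1)},\dots,\eta^{(m)}$ of the scalar noise. Define
$$\Psi_m=m^{-1/2}\sum_{k\le m}F_{\theta_k}e_k,\qquad\eta=m^{-1/2}\sum_{k\le m}\eta^{(k)}e_k .$$
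Then $\|\eta\|\le\sigma$. Given the inputs, the $m$ coordinate experiments are independent. Each has $1/m$ times the scalar Bayes risk $\mathcal B$. Thus every estimator satisfies $\mathbb E\|\hat\Psi-\Psi_m\|_\gamma^2\ge\mathcal B$.

Consider the functions $\theta\mapsto(\partial_wF_\theta(u))^2$, indexed by $u$ and unit vectors $w$ in the relevant finite dimensional space. Their subgraphs form a semialgebraic family, which has finite VC dimension [9]. The functions are continuous in the index and have the integrable envelope $(\operatorname{Lip}F_\theta)^2$. Such a class satisfies the uniform law of large numbers [23, Theorems 2.4.3 and 2.6.7].

By (10) and the law of large numbers, with probability tending to one,
$$\sup_{u,\ \|w\|=1}\|\partial_w\Psi_m(u)\|^2\le1\quad\text{and}\quad\|\Psi_m(0)\|\le1 .$$
Hence $\mathbb P(\Psi_m\in\mathcal F(d))\to1$.

Every member of $\mathcal F(d)$ has $\|\Psi\|_\gamma\le2$. After projecting onto that ball, we may assume $\|\hat\Psi\|_\gamma\le2$. The worst-case risk of $\hat\Psi$ is then at least
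$$\mathcal B-\mathbb E\big[(2+\|\Psi_m\|_\gamma)^2\,\mathbf 1_{\{\Psi_m\notin\mathcal F(d)\}}\big].$$
By Jensen's inequality, $\mathbb E\|\Psi_m\|_\gamma^4\le\mathbb E\|F_\theta\|_\gamma^4<\infty$. The subtracted term therefore tends to zero as $m\to\infty$. ∎

### D Proof of Lemma 5

This is Assouad's argument. By orthogonality, the Bayes risk is at least $\sum_j\|\psi_j\|_\gamma^2\,p_j$, where $p_j$ is the smallest probability of error in guessing $\theta_j$. If changing one sign moves the law of the data by at most $1/2$ in total variation, then $p_j\ge1/4$.

Under the second hypothesis this holds without noise, because all $2n$ inputs miss $\{\psi_j\ne0\}$ with probability at least $1/2$.

Under the first hypothesis we may assume $\sigma>0$. Use the noise density $p(t)=\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$. Since $\int((\sqrt p)')^2=\pi^2/(4\sigma^2)$,
$$\int\big(\sqrt{p(t-a)}-\sqrt{p(t)}\big)^2dt\le\frac{\pi^2a^2}{4\sigma^2}.$$
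Changing $\theta_j$ shifts the regression function by $2\psi_j$. The squared Hellinger distance between the two laws of the data is therefore at most $2n\pi^2\|\psi_j\|_\gamma^2/\sigma^2\le1/4$. Their total variation distance is at most $1/2$. ∎
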